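# Exact Drift Margin of Numerical-Radius Contraction and Step-Size Limits for Feedback-Type Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Chen and Qiu recently proposed numerical-radius contraction as a robust convergence criterion for solving feedback-type linear equations. This paper determines how far the criterion extends when the matrix changes during the iteration. For iteration matrices of numerical radius at most $r$ that change by at most $d$ per step, we find the exact worst-case convergence factor over all dimensions, together with a finite-step error bound. As $r\to1$, the largest admissible $d$ is asymptotic to $1.375\ldots\cdot(1-r)^{3/2}$, whereas arguments based only on the fixed-matrix error bound cannot exceed order $(1-r)^2$. For drifting sectorial matrices, we bound the largest safe step size from both sides. The two bounds agree asymptotically when the phase bound approaches $\pi/2$ and the accretivity margin and step size are suitably small. Both kinds of divergence occur in feedback-type equations that satisfy the small phase condition.

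*Key words:* Feedback-type equation, numerical radius, small phase condition, slowly varying iteration, lower bound.

## 1 Introduction

The frequency response of a feedback loop with components $G$ and $H$ is computed by solving

$$\begin{bmatrix}I&H\\-G&I\end{bmatrix}\begin{bmatrix}u_1\\u_2\end{bmatrix}=\begin{bmatrix}w_1\\w_2\end{bmatrix}\tag{1}$$

at each frequency of a sweep. Under the small phase condition, Xie, Chen and Qiu [13] reduce (1) to an equation $Tx=b$, where $T$ is strictly accretive with phases centered at zero. They then iterate with the matrix $A=I-\alpha T$. Their convergence criterion is $w(A)<1$, where $w$ is the numerical radius. It gives the relative error bound $2w(A)^k$ and survives every fixed perturbation of norm below $1-w(A)$. They show that it holds for

$$0<\alpha<\frac{1+\cos\delta(T)}{\mu(T)},\tag{2}$$

where $\delta(T)$ is the field angle and $\mu(T)$ is the log norm.

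In a frequency sweep, or when an operating point moves, it is natural to carry the iterate from one equation to the next. The error is then multiplied by $A_{k-1}\cdots A_0$ in place of $A^k$. Norm contraction is unaffected by this change, but the numerical radius is not submultiplicative. This raises two questions that are not treated in [13]. How fast may numerical-radius contractions vary without losing convergence? How far can the range (2) then be enlarged?

The standard tool for such questions is frozen-time analysis [4, 6, 14]. Applied to the bound $2r^k$, it allows a change of order $(1-r)^2$ per step. Sharp Gårding inequalities [9, 12] suggest that more is possible, since for Lipschitz symbols they lose only the $2/3$ power of the rate of variation. They estimate a quadratic form up to an unspecified constant, however, and do not say when the iterates actually grow. Recent studies of drifting matrices in iterative solvers [5, 11] concern accelerated methods for symmetric problems.

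This paper makes three contributions. First, we determine the exact worst-case convergence factor, over all dimensions, when $w(A_k)\le r$ and $\|A_{k+1}-A_k\|\le d$. The constant $2$ in the error bound is retained. The admissible $d$ has order $(1-r)^{3/2}$ as $r\to1$, and we find its leading constant.

Second, we consider matrices $T_k$ with $\operatorname{Re}(T_k)\ge\nu I$, phases in $[-\phi,\phi]$ and changes of at most $d$ per step, scaled so that $w(I-T_k)\le1$. We show that the largest safe step size is asymptotic to

$$\max\{\cos^2\phi,\ 8\nu\cos^4\phi/d^2\}$$

when this quantity and $\nu\tan^2\phi$ tend to zero. The first term is what (2) guarantees, and the second measures the possible improvement.

Third, we realize the divergent examples by feedback-type equations under the small phase condition. All of these lower bounds concern the one-step iteration of [13], and not arbitrary solvers.

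Section 2 collects the tools. Section 3 treats numerical-radius contraction under drift and then sectorial equations. Section 4 returns to (1), Section 5 gives numerical instances, and Section 6 concludes.

*Notation:* We write $j=\sqrt{-1}$, $\operatorname{Re}(A)=(A+A^*)/2$ and $\mu(A)=\lambda_{\max}(\operatorname{Re}(A))$. The spectral radius is $\rho(A)$, and $\|\cdot\|$ is the Euclidean or spectral norm. Finally, $|A|=(A^*A)^{1/2}$ and $t_+=\max\{t,0\}$.

## 2 Preliminaries

The numerical range of $A\in\mathbb C^{n\times n}$ is $W(A)=\{x^*Ax:\|x\|=1\}$, and $w(A)=\max_{z\in W(A)}|z|$. A matrix is *$w$-contractive* if $w(A)<1$.

**Lemma 1** ([1, 7]). *We have $\rho(A)\le w(A)\le\|A\|\le2w(A)$, and $\|A^k\|\le2w(A)^k$ for all $k\ge1$.*

A matrix $T$ is *strictly accretive* if $\operatorname{Re}(T)>0$. It has *phases in $[-\phi,\phi]$* if $|\angle z|\le\phi$ on $W(T)$. Its field angle $\delta(T)$ is the angle that $W(T)$ subtends at the origin. Any two strictly accretive matrices satisfy the small phase condition of [13].

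**Lemma 2** ([8, Chapter VI]). *Let $T$ be strictly accretive with phases in $[-\phi,\phi]$, where $\phi<\pi/2$, and let $C=\operatorname{Re}(T)$. Then $T=C^{1/2}(I+jK)C^{1/2}$ for a Hermitian $K$ with $\|K\|\le\tan\phi$. Consequently,*

$$|y^*Tx|^2\le\sec^2\phi\,(x^*Cx)(y^*Cy)\quad\text{for all }x,y.\tag{3}$$

**Definition 1.** The *drift* of a sequence $A_0,A_1,\dots$ is $\sup_k\|A_{k+1}-A_k\|$. Its *convergence factor* is $\varrho=\limsup_{k\to\infty}\|A_{k-1}\cdots A_0\|^{1/k}$.

Our examples are *rotating sequences* $A_k=U^kAU^{-k}$ with $U$ unitary. All terms of such a sequence have the same numerical range, its drift is $\|UAU^*-A\|$, and

$$A_{k-1}\cdots A_0=U^k(U^*A)^k,\qquad \varrho=\rho(U^*A).\tag{4}$$

Our convergence proofs average the fixed-matrix inequalities over a sliding window. This is a version of the IMS localization method [3].

**Lemma 3.** *Let $A_m$ and $E_m=E_m^*$, $m\in\mathbb Z$, be bounded sequences such that $|x^*A_mx|+x^*E_mx\le r\|x\|^2$ for all $x$ and $m$. Let $c_i\ge0$ with $\sum_{i\in\mathbb Z}c_i^2=1$. Then every finitely supported sequence of vectors $v_l$ satisfies*

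$$\sum_{l,i}c_ic_{i+1}\operatorname{Re}(v_{l+1}^*A_{l-i}v_l)+\sum_{l,i}c_i^2\,v_l^*E_{l-i}v_l\le r\sum_l\|v_l\|^2.\tag{5}$$

**Proof.** Fix $m$ and put $x=\sum_lc_{l-m}v_le^{jl\psi}$. Average the inequality $\operatorname{Re}(e^{j\psi}x^*A_mx)+x^*E_mx\le r\|x\|^2$ over $\psi\in[0,2\pi]$ to obtain

$$\sum_lc_{l-m}c_{l+1-m}\operatorname{Re}(v_{l+1}^*A_mv_l)+\sum_lc_{l-m}^2v_l^*E_mv_l\le r\sum_lc_{l-m}^2\|v_l\|^2.$$

Summing over $m$ and setting $i=l-m$ gives (5). ∎

For the window $c_i\propto e^{-h|i|}$ with $h>0$, geometric series give

$$\begin{gathered}\sum_ic_ic_{i+1}=\frac1{\cosh h}\ge1-\frac{h^2}2,\\ \sum_i|i|c_ic_{i+1}=\frac1{2\sinh h}<\frac1{2h},\qquad \sum_i|i|c_i^2=\frac1{\sinh2h}<\frac1{2h}.\end{gathered}\tag{6}$$

## 3 Numerical-radius Contraction and Convergence under Drift

### 3.1 Exact convergence factor and drift margin

For $\lambda,d>0$, put $a_i=(\lambda-d|i|)_+$ and $N=\lceil\lambda/d\rceil$. Let $J(\lambda,d)$ be the $2N\times2N$ matrix with subdiagonal $a_{1-N},\dots,a_{N-1}$ and all other entries zero. Its entries are nonnegative, so

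$$w(J(\lambda,d))=\mu(J(\lambda,d))=\max\Big\{\sum_{i\in\mathbb Z}a_ic_ic_{i+1}:\ c_i\ge0,\ \sum_ic_i^2=1\Big\}.\tag{7}$$

The maximum is attained by a vector supported on $\{1-N,\dots,N\}$. The value (7) lies in $[\lambda/2,\lambda)$. It is continuous in $(\lambda,d)$, strictly increasing in $\lambda$ and nonincreasing in $d$.

**Definition 2.** For $r,d>0$, let $\Lambda(r,d)$ be the unique $\lambda$ such that $w(J(\lambda,d))=r$.

Thus $\Lambda$ can be computed by bisection from the largest eigenvalue of a tridiagonal matrix. The following theorem shows that it is the worst-case convergence factor.

**Theorem 1.** *Let $r,d>0$ and $\Lambda=\Lambda(r,d)$.*

*(i) If $w(A_l)\le r$ for $0\le l<k$ and $\sum_{l=0}^{k-2}\|A_{l+1}-A_l\|\le kd$, then*

$$\|A_{k-1}\cdots A_0\|\le2\Lambda^k.\tag{8}$$

*(ii) There is a real rotating sequence of dimension $2\lceil\Lambda/d\rceil$, with $w(A_k)=r$ and drift at most $d$, such that $\|A_{k-1}\cdots A_0\|=\Lambda^k$ for every $k$.*

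**Proof.** (i): Set $A_l=A_0$ for $l<0$ and $A_l=A_{k-1}$ for $l\ge k$. The triangle inequality gives $\sum_l\|A_l-A_{l-i}\|\le|i|kd$ for every $i$.

Let $c$ attain (7) for $\lambda=\Lambda$, and put $s=\sum_ic_ic_{i+1}>0$. By the definition of $\Lambda$,

$$r+d\sum_i|i|c_ic_{i+1}=s\Lambda.$$

Consider a trajectory $x_{l+1}=A_lx_l$ with $x_k\ne0$. Define

$$v_0=\frac{x_0}{\sqrt2\|x_0\|},\qquad v_l=\frac{x_l}{\|x_l\|}\quad(0<l<k),\qquad v_k=\frac{x_k}{\sqrt2\|x_k\|},$$

and $v_l=0$ otherwise. The end weights come from Crabb's extremal example for a fixed matrix [2]. We have $\sum_l\|v_l\|^2=k$. The numbers $g_l=v_{l+1}^*A_lv_l$, $0\le l<k$, are positive, and their product is $\|x_k\|/(2\|x_0\|)$.

Apply Lemma 3 with $E_m=0$ and replace $A_{l-i}$ by $A_l$. Since $\|v_l\|\le1$, this yields

$$s\sum_{l=0}^{k-1}g_l\le rk+\sum_ic_ic_{i+1}\sum_l\|A_l-A_{l-i}\|\le ks\Lambda.$$

The arithmetic–geometric mean inequality gives $\prod_lg_l\le\Lambda^k$, which proves (8).

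(ii): Take $\lambda=\Lambda$, let $U$ be the cyclic forward shift on $\mathbb R^{2N}$, and let $\Sigma=\operatorname{diag}\{a_{1-N},\dots,a_N\}$. Since $a_N=0$, the matrix $A=U\Sigma$ equals $J(\Lambda,d)$, so $w(A)=r$. Cyclically adjacent entries of $\Sigma$ differ by at most $d$. Hence $\|UAU^*-A\|=\|U\Sigma U^*-\Sigma\|\le d$. By (4), the product of the first $k$ terms has norm $\|\Sigma^k\|=\Lambda^k$. ∎

**Remark 1.** Suppose that $w(A_k)\le r$, the drift is at most $d$, and $\Lambda<1$. For the iteration $x(k+1)=A_kx(k)+b_k$, let $x_k^\star=(I-A_k)^{-1}b_k$ and $e_k=x(k)-x_k^\star$. Then $e_{k+1}=A_ke_k+x_k^\star-x_{k+1}^\star$, and (8) gives the tracking bound

$$\|e_k\|\le2\Lambda^k\|e_0\|+\frac2{1-\Lambda}\sup_l\|x_{l+1}^\star-x_l^\star\|.$$

We now locate the boundary of convergence. Put $R(d)=w(J(1,d))$, and define the *drift margin* $d^\star(r)=\sup\{d:R(d)>r\}$.

**Theorem 2.** *Let $0<r<1$ and $d>0$.*

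*(i) Every sequence, in every dimension, with $w(A_k)\le r$ and drift at most $d$ has $\varrho<1$ if and only if $r<R(d)$.*

*(ii) If $d\le(1-r)^{3/2}$, then $\Lambda(r,d)<r+d^{2/3}\le1$.*

*(iii) Let $-\zeta=-1.01879\ldots$ be the largest zero of the derivative of the Airy function $\operatorname{Ai}$. Then*

$$\lim_{r\to1}\frac{d^\star(r)}{(1-r)^{3/2}}=\sqrt2\,\zeta^{-3/2}=1.375\ldots$$

**Proof.** Part (i) follows from Theorem 1, because $\Lambda<1$ exactly when $r<R(d)$.

For (ii), insert the window (6) with $h=d^{1/3}$ into (7). For every $d>0$ this gives

$$R(d)>1-\frac{h^2}2-\frac d{2h}=1-d^{2/3}.$$

Under the hypothesis of (ii) it follows that $R(d)>r$, so $\Lambda<1$. By homogeneity,

$$r=\Lambda R(d/\Lambda)>\Lambda-\Lambda^{1/3}d^{2/3}>\Lambda-d^{2/3}.$$

Part (iii) is proved in Appendix A. ∎

The extremal matrices grow in size as $d\to0$. The exponent $3/2$, however, is already sharp in dimension two.

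**Example 1.** For $0<b\le1$, let $r=(1+b^2)^{-1/2}$ and

$$A=r\begin{bmatrix}1&-b\\b&1-2b^2\end{bmatrix},\qquad U=r\begin{bmatrix}1&-b\\b&1\end{bmatrix}.$$

For a unit vector $x$ with $|x_2|^2=s$,

$$r^{-2}|x^*Ax|^2\le(1-2b^2s)^2+4b^2s(1-s)=1-4b^2(1-b^2)s^2.$$

Hence $w(A)=r$. The matrices $A$ and $U$ have the same first column, so $\rho(U^*A)\ge1$ and the products (4) do not tend to zero. The drift is $2r^2b^3=2(1-r^2)^{3/2}/r$.

**Remark 2.** No argument that uses only the bounds $\|A_k^m\|\le2r^m$ can give a margin of order larger than $(1-r)^2$. For $0.6\le r<1$, take $L=\lfloor r\ln2/(1-r)\rfloor$ and $d=(1-r)/L$. The weights of $J(1,d)$ satisfy $\sum_i(a_i-r)_+=L(1-r)\le r\ln2$. Therefore

$$\|J(1,d)^m\|\le r^m\prod_i\big(1+(a_i-r)_+/r\big)\le2r^m.$$

Yet the associated rotating sequence has $\varrho=1$ and drift at most $d\sim(1-r)^2/\ln2$.

**Remark 3.** Theorem 1 also refines $\|A\|\le2w(A)$ for nearly normal matrices. Suppose that $A\ne0$ and $\||A|-|A^*|\|\le d$, and write $A=U|A|$ with $U$ unitary. The rotating sequence has drift at most $d$ and $\varrho=\|A\|$. Hence $\|A\|\le\Lambda(w(A),d)$, with equality for every $J(\lambda,d)$.

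### 3.2 Step sizes for equations with sectorial matrices

We first show that every step size in (2) gives a contraction in norm. The drift margin therefore becomes relevant when one tries to go beyond (2). The lemma also follows from a known inequality for inverses of sectorial matrices [10].

**Lemma 4.** *Let $T$ be as in Lemma 2, and let $0<\alpha\mu(T)<1+\cos2\phi$. Then*

$$\|I-\alpha T\|^2\le1-\alpha\big(2-\alpha\mu(T)\sec^2\phi\big)\lambda_{\min}(\operatorname{Re}(T))<1.$$

**Proof.** Taking $y=Tx$ in (3) gives $\|Tx\|^2\le\mu(T)\sec^2\phi\;x^*Cx$. Substitute this into $\|x-\alpha Tx\|^2=\|x\|^2-2\alpha x^*Cx+\alpha^2\|Tx\|^2$. ∎

Let $0<\nu\le1/2$, $0<\phi<\pi/2$ and $d>0$. Denote by $\mathcal T(\nu,\phi,d)$ the set of sequences $T_k$, in any dimension, that have phases in $[-\phi,\phi]$ and satisfy

$$\operatorname{Re}(T_k)\ge\nu I,\qquad w(I-T_k)\le1,\qquad\|T_{k+1}-T_k\|\le d.\tag{9}$$

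The middle condition fixes the scale. It says that $|z|^2\le2\operatorname{Re}z$ on $W(T_k)$. Using $\sqrt{1-2u}\le1-u$, we obtain

$$|1-\alpha z|\le1-\alpha(1-\alpha)\operatorname{Re}z\qquad(z\in W(T_k),\ 0<\alpha<1).\tag{10}$$

Thus each $I-\alpha T_k$ is $w$-contractive for all $0<\alpha<1$.

The *largest safe step size* $\alpha^\star$ is the supremum of those $\bar\alpha\le1$ such that $I-\alpha T_k$ has $\varrho<1$ for all $0<\alpha<\bar\alpha$ and all sequences in $\mathcal T(\nu,\phi,d)$. Since $\mu(T_k)\le2$, Lemma 4 gives $\alpha^\star\ge\cos^2\phi$. The next theorem locates $\alpha^\star$ between $\cos^2\phi$ and $1$.

**Theorem 3.** *Let $\alpha_d=8\nu\cos^4\phi/d^2$ and $0<\alpha<1$.*

*(i) Let $0\le\kappa<1$, and suppose that*

$$\sqrt{\frac{\alpha}{(1-\kappa)\alpha_d}}+\frac{2(\alpha d)^{2/3}+\kappa\alpha\nu}{2\cos^2\phi}<(1-\kappa)(1-\alpha).\tag{11}$$

*Then $I-\alpha T_k$ has $\varrho<1-\kappa\alpha\nu$ for every sequence in $\mathcal T(\nu,\phi,d)$.*

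*(ii) Suppose that*

$$\alpha(1-2\nu\tan^2\phi)>\cos^2\phi\quad\text{and}\quad\alpha\sin^2\phi\ge\alpha_d.\tag{12}$$

*Then $\mathcal T(\nu,\phi,d)$ contains a real $2\times2$ rotating sequence for which $I-\alpha T_k$ has $\varrho>1$. It can be chosen to satisfy the phase bound and (9) strictly.*

*(iii) As $\cos\phi+\nu\tan^2\phi+\alpha_d\to0$,*

$$\alpha^\star=(1+o(1))\max\{\cos^2\phi,\alpha_d\}.$$

**Proof.** See Appendix B. ∎

**Remark 4.** In the example for (ii), $\alpha\mu(T_k)$ can be made arbitrarily close to $1+\cos\delta(T_k)$. For fixed $\phi$ and $\alpha>\cos^2\phi$, its drift relative to $\|T_k\|$ tends to zero with $\nu$. Hence $w$-contractivity of each matrix and small relative drift do not by themselves justify enlarging (2) by any factor greater than one.

## 4 Lower Bounds for Feedback Equations under Small Phase Condition

The iteration matrices for (1) have a special block structure, which could in principle exclude the examples above. We show that it does not.

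For strictly accretive $G_k$ and $H_k$, no preliminary phase rotation is needed, and the method of [13, Theorem 1] uses

$$T_{\theta,k}=\theta\begin{bmatrix}I&H_k\\-G_k&I\end{bmatrix}+(1-\theta)\begin{bmatrix}G_k&-I\\I&H_k\end{bmatrix}.\tag{13}$$

If $G_k$ is real and $H_k=G_k^*$, this matrix is strictly accretive for every $0<\theta<1$, and its phase center is zero. We write $T_k=\theta T_{\theta,k}$, so that $I-\alpha T_k$ is the iteration matrix of that method with step size $\alpha\theta$.

**Theorem 4.** *In each of the following cases, there are $\theta\in(0,1)$ and real strictly accretive $G_k$ and $H_k=G_k^*$ with the stated property.*

*(i) If $R(d)<r<1$, the sequence $I-T_k$ has numerical radii at most $r$, drift at most $d$, and $\varrho>1$.*

*(ii) If $0<\alpha<1$ satisfies (12), the matrices $G_k$ are $2\times2$, the sequence $T_k$ lies in $\mathcal T(\nu,\phi,d)$, and $I-\alpha T_k$ has $\varrho>1$.*

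**Proof.** In case (i), continuity of $R$ gives $d'<d$ and $r'<r$ with $R(d')<r'$. Take $A$ and $U$ from Theorem 1(ii) for $(r',d')$, and set $B=I-A$ and $\alpha=1$. In case (ii), let $U^kBU^{-k}$ be the sequence from Theorem 3(ii).

In both cases $B$ is real and strictly accretive, and $U$ is real orthogonal. The required bounds hold strictly for $U^kBU^{-k}$, and $\rho(U^*(I-\alpha B))>1$.

Set $G_k=\theta^{-1}U^kBU^{-k}$ and $V=\operatorname{diag}\{U,U\}$. Then $T_k=V^kT_0V^{-k}$, and (13) gives

$$\lim_{\theta\to0}T_0=\operatorname{diag}\{B,B^*\}.$$

Since $B$ is real, this limit has the same numerical range as $B$. Its drift under $V$ equals that of $B$ under $U$. By (4), its iteration has convergence factor at least $\rho(U^*(I-\alpha B))>1$. The numerical range, the drift and $\rho(V^*(I-\alpha T_0))$ depend continuously on $T_0$. All the strict inequalities therefore persist for small $\theta>0$. ∎

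## 5 Case Study

### 5.1 Drift Margin

Consider the following rescaling of Example 1:

$$A=0.99996\begin{bmatrix}1&-0.01\\0.01&0.9998\end{bmatrix},\qquad r=w(A)=1-4\times10^{-5}.$$

Every fixed perturbation of norm below $4\times10^{-5}$ preserves convergence. Rotating $A$ through $\arctan0.01$ per step gives a drift below $2\times10^{-6}$, one twentieth of that margin. Nevertheless, $\varrho\ge0.99996\sqrt{1.0001}>1$.

Theorem 2(ii) guarantees convergence at this value of $r$ for every drift up to $2.5\times10^{-7}$. For comparison, the frozen-time scale is $(1-r)^2=1.6\times10^{-9}$.

### 5.2 Step Size

Take $\cos^2\phi=10^{-3}$, $\nu=10^{-6}$ and $d=10^{-5}$, so that $\alpha_d=0.08$. With $\kappa=0$ and $\alpha=0.06$, the left side of (11) is below $0.938$ and the right side is $0.94$. Condition (12) holds at $\alpha=0.0801$. Hence

$$0.06\le\alpha^\star\le0.0801.$$

The range $\alpha<0.001$ that (2) guarantees over this class can thus be enlarged by a factor of $60$, but not by a factor of $81$. This is so even though each individual matrix is $w$-contractive for all $0<\alpha<1$.

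## 6 Conclusion

We determined the exact dimension-free convergence factor of drifting numerical-radius contractions. The resulting drift margin has order $(1-r)^{3/2}$. For sectorial equations, we obtained two-sided bounds on the largest safe step size, and we showed that the divergent examples occur under the small phase condition. The best leading constant in a fixed dimension remains open, as does the exact value of $\alpha^\star$ outside the regime of Theorem 3(iii).

## Appendix A: Proof of Theorem 2(iii)

By (7), $1-R(d)$ is the minimum of $E(c)/2+P(c)$ over nonnegative unit vectors $c$, where

$$E(c)=\sum_i(c_{i+1}-c_i)^2,\qquad P(c)=\sum_i\min\{1,d|i|\}c_ic_{i+1}.$$

Put $h=(2d)^{1/3}$. We show that $2(1-R(d))/h^2\to\zeta$ as $d\to0$.

The operator $f\mapsto-f''+|t|f$ on $L^2(\mathbb R)$ has the positive eigenfunction $\operatorname{Ai}(|t|-\zeta)$, with eigenvalue $\zeta$. Hence

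$$\zeta=\min_{\|f\|_2=1}\int\big(f'^2+|t|f^2\big)\,dt.$$

*Upper bound.* Let $f\ge0$ be smooth and compactly supported with $\|f\|_2=1$, and take $c_i\propto f(ih)$. Riemann sums give $E(c)/h^2\to\int f'^2$ and $2P(c)/h^2\to\int|t|f^2$. Taking the infimum over $f$ yields $\limsup2(1-R(d))/h^2\le\zeta$.

*Lower bound.* For $M>0$, let

$$\zeta_M=\inf_{\|f\|_2=1}\int\big(f'^2+\min\{|t|,M\}f^2\big)\,dt.$$

Then $\zeta_M\uparrow\zeta$ as $M\to\infty$. Indeed, near-minimizers are bounded in $H^1$ and have mass $O(1/L)$ outside $[-L,L]$ whenever $L\le M$. A subsequence therefore converges in $L^2$, and the claim follows from weak lower semicontinuity and Fatou's lemma.

Let $c$ be a discrete minimizer, and write $E=E(c)$ and $P=P(c)$. The upper bound gives $E=O(h^2)$. Let $f$ be piecewise linear with $f(ih)=c_i/\sqrt h$. Then

$$\int f'^2=\frac E{h^2},\qquad\int_{ih}^{(i+1)h}f^2=c_ic_{i+1}+\frac{(c_{i+1}-c_i)^2}3,\qquad\int f^2=1-\frac E6.$$

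If $M\le2/h^2$, then on $[ih,(i+1)h]$ we have

$$\min\{|t|,M\}\le2h^{-2}\min\{1,d|i|\}+h.$$

Use this bound on the term $c_ic_{i+1}$, and the bound $M$ on the term $(c_{i+1}-c_i)^2/3$. This gives

$$\zeta_M\Big(1-\frac E6\Big)\le\frac{E+2P}{h^2}+h+\frac{ME}3.$$

Since $E+2P=2(1-R(d))$, letting $d\to0$ and then $M\to\infty$ proves the lower bound.

We have shown that $1-R(d)\sim2^{-1/3}\zeta d^{2/3}$. The function $R$ is continuous, nonincreasing and less than $1$. Hence $d^\star(r)\to0$ as $r\to1$, and $R(d^\star(r))=r$ for $r$ near $1$. Inverting the asymptotic relation proves (iii). ∎

## Appendix B: Proof of Theorem 3

(i): Put $T_k=T_0$ for $k<0$, $A_k=I-\alpha T_k$ and $\eta=\alpha\nu\le1/2$. On $\ell^2(\mathbb Z,\mathbb C^n)$, define

$$\mathcal B=\operatorname{diag}\{\alpha T_k\},\quad\mathcal C=\operatorname{Re}(\mathcal B),\quad(\mathcal Sv)_{k+1}=v_k,\quad\mathcal A=\mathcal S(I-\mathcal B).$$

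By (10), Lemma 3 applies with $r=1$ and $E_m=\alpha(1-\alpha)\operatorname{Re}(T_m)$. Both $A_m$ and $E_m$ have drift at most $\alpha d$, and $\|A_m\|\le2$. For the window (6), it follows that

$$\Big\|\sum_ic_ic_{i+1}A_{l-i}-A_l\Big\|\le h^2+\frac{\alpha d}{2h},\qquad\Big\|\sum_ic_i^2E_{l-i}-E_l\Big\|\le\frac{\alpha d}{2h}.$$

With $h=(\alpha d)^{1/3}$, inequality (5) and the density of finitely supported sequences give

$$(1-\alpha)\mathcal C\le I-\operatorname{Re}(\mathcal A)+2(\alpha d)^{2/3}I.\tag{B.1}$$

Let $\sigma=\rho(\mathcal A)$. Since $\|A_{k-1}\cdots A_0\|\le\|\mathcal A^k\|$, we have $\varrho\le\sigma$. Suppose, for a contradiction, that $\sigma\ge1-\kappa\eta$.

Conjugation by $\operatorname{diag}\{e^{jk\psi}I\}$ multiplies $\mathcal A$ by $e^{j\psi}$, so its spectrum is rotation invariant. Thus $\sigma$ is a boundary point of the spectrum, and hence an approximate eigenvalue. Choose a sequence of unit vectors $x$ along which $\|\mathcal Ax-\sigma x\|\to0$, and put $y=\mathcal Bx$. After passing to a subsequence, the limits

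$$X=\lim\langle\mathcal Cx,x\rangle\ge\eta,\qquad Y=\lim\langle\mathcal Cy,y\rangle,\qquad D=\lim\|y\|$$

exist. We bound $Y$ from below using the phases, and from above using the drift.

Expanding $\|\mathcal Ax\|^2=\|x-y\|^2$ gives $D^2=2X+\sigma^2-1$. Since $\sigma^2\ge1-2\kappa\eta\ge1-2\kappa X$, we obtain

$$D^2\ge2(1-\kappa)X>0,\qquad D^2\ge2(1-\kappa)\eta\sigma^2.\tag{B.2}$$

For $\sigma\le1$, the second inequality follows from the first. For $\sigma>1$, it follows from $2\eta+\sigma^2-1\ge2\eta\sigma^2$.

Apply (3) blockwise to $\|y\|^2=\langle\mathcal Bx,y\rangle$, and then use the Cauchy–Schwarz inequality. This gives $D^4\le XY\sec^2\phi$. By (B.2),

$$Y\ge2(1-\kappa)D^2\cos^2\phi.\tag{B.3}$$

Next, $\mathcal A\mathcal B-\mathcal B\mathcal A=(\mathcal S\mathcal B\mathcal S^*-\mathcal B)\mathcal A$, and the first factor on the right has norm at most $\alpha d$. Therefore $\limsup\|\mathcal Ay-\sigma y\|\le\alpha d\sigma$. Evaluating (B.1) at $y$ and using $1-\sigma\le\kappa\eta$ gives

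$$(1-\alpha)Y\le\big(\kappa\eta+2(\alpha d)^{2/3}\big)D^2+\alpha d\sigma D.$$

Insert (B.3), divide by $2D^2\cos^2\phi$, and bound $\sigma/D$ by (B.2). The result is

$$(1-\kappa)(1-\alpha)\le\frac{\kappa\alpha\nu+2(\alpha d)^{2/3}}{2\cos^2\phi}+\frac{\alpha d}{2\cos^2\phi\sqrt{2(1-\kappa)\alpha\nu}}.$$

The last term equals $\sqrt{\alpha/((1-\kappa)\alpha_d)}$, so this contradicts (11).

(ii): For $0<t<c$ and $b>0$, consider

$$T=\begin{bmatrix}t&b\\-b&c\end{bmatrix}.$$

Its extreme phases are $\pm\arctan(b/\sqrt{tc})$. If $z=x^*Tx$, with $\|x\|=1$ and $|x_2|^2=s$, then $cs\le\operatorname{Re}z\le c$ and $(\operatorname{Im}z)^2\le4b^2s$. Hence $|z|^2\le(c+4b^2/c)\operatorname{Re}z$, and

$$c+4b^2/c<2\quad\Longrightarrow\quad w(I-T)<1.\tag{B.4}$$

Write $I-\alpha T=pU+qZ$, where $Z=\operatorname{diag}\{1,-1\}$,

$$p=\sqrt{\big(1-\alpha(t+c)/2\big)^2+\alpha^2b^2},\qquad q=\frac{\alpha(c-t)}2,$$

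and $U$ is a rotation through an angle $\psi$ with $\sin\psi=\alpha b/p$. Set $T_k=U^kTU^{-k}$. Its drift is $(c-t)\sin\psi=2qb/p$. Since $U^*Z$ is a reflection, (4) shows that $I-\alpha T_k$ has $\varrho=p+q$. Direct expansion gives

$$p^2-(1-q)^2=\alpha^2(tc+b^2)-2\alpha t.\tag{B.5}$$

Now choose

$$t=\nu,\qquad c=\frac{2\cos^2\phi}\alpha,\qquad b^2=\frac{2\nu\sin^2\phi}\alpha.$$

The extreme phases are then $\pm\phi$. The first condition in (12) is the hypothesis of (B.4). It also implies $2\nu\tan^2\phi<\sin^2\phi$, and hence $t<c$.

The right side of (B.5) vanishes, and $q<\cos^2\phi$. Thus $p=1-q>\sin^2\phi$, and the second condition in (12) gives

$$\frac{2qb}p<2b\cot^2\phi=d\sqrt{\frac{\alpha_d}{\alpha\sin^2\phi}}\le d.$$

Finally, increase $c$ slightly, letting $p$, $q$ and $U$ vary accordingly. The phase bound becomes strict, and (B.5) becomes positive, so $p+q>1$. The other strict inequalities persist. A sufficiently small further increase of $t$ preserves them all and gives $\operatorname{Re}(T)>\nu I$.

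(iii): Part (ii) shows that, in the stated limit,

$$\alpha^\star\le\max\Big\{\frac{\cos^2\phi}{1-2\nu\tan^2\phi},\frac{\alpha_d}{\sin^2\phi}\Big\}=(1+o(1))\max\{\cos^2\phi,\alpha_d\}.$$

Conversely, $\alpha^\star\ge\cos^2\phi$ by Lemma 4. For $\alpha\le\alpha_d$,

$$(\alpha d)^{2/3}\sec^2\phi\le2(\alpha_d\nu\sec^2\phi)^{1/3}=o(1).$$

Hence (11) holds with $\kappa=0$ for all $0<\alpha\le(1-o(1))\alpha_d$. Part (i) then gives $\alpha^\star\ge(1-o(1))\alpha_d$. ∎
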